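\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbb I_{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\RR}{\mathcal R}
\newcommand{\RRi}{\mathcal R_{\mathrm{iid}}}
\newcommand{\RCD}{\mathrm{RCD}}
\newcommand{\yin}{y^{\mathrm{in}}}
\DeclareMathOperator{\av}{av}

\title{\bf Resource allocation in open multi-agent systems:\\
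tight bounds on the dynamical regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of agents shares a budget so as to minimize the sum of their convex costs, while members of the group are replaced at random times. Vizuete et al.\ gave an upper bound on the dynamical regret of the Random Coordinate Descent algorithm (RCD) in this model. We determine its worst-case asymptotic averaged regret up to absolute constants, for every system size, condition number and replacement rate. The answer has four regimes, two of which contain logarithmic factors. We also determine the smallest regret achievable by any algorithm based on pairwise exchanges. RCD attains it up to a constant when the costs are independent and identically distributed, but can lose a factor proportional to the number of agents otherwise.
\end{abstract}

\section{Introduction}

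In the resource allocation problem with unit demands, $n$ agents have to solve
\begin{equation}\label{eq:RA}
 \min_{x\in\R^n_{\ge0}} f(x)=\sum_{i=1}^n f_i(x_i)
 \qquad\text{s.t.}\qquad \sum_{i=1}^n x_i=n,
\end{equation}
where the cost $f_i$ of agent $i$ is $\alpha$-strongly convex and $\beta$-smooth, with condition number $\kappa=\beta/\alpha$. The Random Coordinate Descent algorithm (RCD) of Necoara \cite{necoara} solves \eqref{eq:RA} through exchanges between random pairs of agents. In an \emph{open} system, agents leave and are replaced while the algorithm runs. The minimizer then keeps moving, and performance can be measured by the \emph{dynamical regret} $\Reg$, the cost paid over $T$ steps in excess of the instantaneous optima.

The closest earlier work is that of Vizuete, Monnoyer de Galland, Hendrickx, Frasca and Panteley \cite{source}, whose model we use. If $\rho$ is the mean number of replacements per update, their main result \cite[Thm.~2 and Cor.~1]{source} gives
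\begin{equation}\label{eq:old}
 \limsup_{T\to\infty}\frac{\E\Reg}{T}\le \rho(n-1)\beta\,\frac{5\kappa-3}{2}
\end{equation}
for RCD, however the costs of the newcomers are chosen. They obtain a smaller constant for quadratic costs. They leave open the tightness of \eqref{eq:old}, the derivation of lower bounds, and whether another algorithm can do better.

Other studies of optimization in open systems use different models or metrics. The distance from the RCD iterates to the minimizer is bounded in \cite{cdc21,tac24}, where a newcomer inherits the state of its predecessor. Consensus optimization is treated in \cite{rabbat,deplano}, and quadratic allocation problems with temporal coupling in \cite{doan}. Lower bounds for all algorithms are known for average consensus \cite{limits}. To our knowledge, \eqref{eq:old} has been neither improved nor matched by a lower bound.

In this work, we show that the worst-case value of the left-hand side of \eqref{eq:old} is, up to absolute constants,
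\begin{equation}\label{eq:new}
 \beta n\Big(1-\frac1\kappa\Big)^2
 \min\Bigg\{1,\ \frac{\rho\kappa}{\log(e+\kappa/n)},\
 \sqrt{\frac{\rho n}{\log\big(e+\frac1{\rho n}\big)}},\ \rho n^2\Bigg\}
\end{equation}
for all $n\ge2$, $\kappa\ge1$ and $\rho>0$. Unlike \eqref{eq:old}, this quantity stays bounded as $\kappa\to\infty$ and vanishes quadratically as $\kappa\to1$. The upper bound allows the costs to be chosen adaptively, whereas the lower bound uses costs chosen independently of the events. We also show that the best pairwise algorithm has worst-case regret of order $\beta n(1-1/\kappa)^2\min\{1,\rho\kappa,\rho n\}$.

\section{Problem formulation}\label{sec:model}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ for the $\ell_1$ norm, $\one$ for the vector of ones, $\ind{G}$ for the indicator of an event $G$, and $z_+=\max\{z,0\}$. Logarithms are natural. The notation $A\lesssim B$ means $A\le cB$ for an absolute constant $c>0$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

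\subsection{Open resource allocation problem}

There are $n\ge2$ agents, and the feasible set is $S_n=\{x\in\R^n_{\ge0}:\one^\top x=n\}$.

\begin{assumption}[Local costs]\label{ass:cost}
Every local cost $f_i:\R_{\ge0}\to\R_{\ge0}$ is differentiable, with $f_i(0)=f_i'(0)=0$ and
\[
 \alpha(z-z')\le f_i'(z)-f_i'(z')\le\beta(z-z')\qquad\text{for all }z\ge z'\ge0,
\]
where $0<\alpha\le\beta$.
\end{assumption}

\begin{assumption}[Events]\label{ass:events}
One event occurs at each time step, independently of the past. With probability $p\in(0,1)$ it is an \emph{update} ($U$) of a uniformly chosen pair of distinct agents. With probability $q=1-p$ it is the \emph{replacement} ($R$) of a uniformly chosen agent $\ell$. In that case a newcomer with its own cost takes the label $\ell$, and the states become
\begin{equation}\label{eq:repl}
 x_\ell^+=1,\qquad x_i^+=x_i+\frac{x_\ell-x_i}{n}\quad(i\ne\ell).
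\end{equation}
\end{assumption}

An \emph{assignment rule} selects the initial costs and the costs of the newcomers. It may be randomized and may depend on the whole past and on $\ell$, but not on future events. The rule is \emph{i.i.d.} if all costs, including the initial ones, are drawn from one distribution, independently of each other and of the events.

A superscript $+$ denotes a value after the next event. The expectations $\E[\,\cdot\mid U]$ and $\E[\,\cdot\mid R]$ are conditional on the past and on the type of that event. In particular, $\E[x_\ell\mid R]=1$.

\subsection{Performance metrics}

Let $f^t$ be the total cost at time $t$, $x^{*,t}$ its minimizer over $S_n$, and $x^t\in S_n$ the state. We define
\[
 C_t=f^t(x^t)-f^t(x^{*,t}),\qquad
 B_t=f^t(\one)-f^t(x^t),\qquad
 \Reg=\sum_{t=1}^TC_t .
\]
Thus $B_t$ is the instantaneous \emph{benefit} over the selfish allocation $\one$. For an algorithm $\mathcal A$, let
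\[
 \RR(\mathcal A)=\sup\ \limsup_{T\to\infty}\frac{\E\Reg}{T},
\]
the supremum being over $x^0\in S_n$ and all assignment rules. We write $\RRi(\mathcal A)$ when it is restricted to i.i.d.\ rules.

\subsection{Random Coordinate Descent algorithm and objective}

When the pair $\{i,j\}$ is selected, a \emph{pairwise algorithm} divides $x_i+x_j$ into two nonnegative parts $x_i^+$ and $x_j^+$. It may use randomization and any information on the past and present of the whole system. Since \eqref{eq:repl} preserves $S_n$, all states are feasible. RCD is the algorithm
\begin{equation}\label{eq:rcd}
 x_i^+=x_i-\frac{f_i'(x_i)-f_j'(x_j)}{2\beta},\qquad
 x_j^+=x_j+\frac{f_i'(x_i)-f_j'(x_j)}{2\beta}.
\end{equation}
These values are nonnegative because $0\le f_i'(z)\le\beta z$.

\begin{remark}
The update displayed in \cite{source} has step $1/\beta$, but the feasibility proof and the contraction rate used there correspond to the step $1/(2\beta)$ of \cite{necoara,cdc21}, which we adopt. With step $1/\beta$, two agents with cost $\beta z^2/2$ would only swap their states. The condition $f_i'(0)=0$ is also used in \cite[Lemma~2]{source}.
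\end{remark}

Set $\rho=q/p$, $\sigma=1-1/\kappa$, $\zeta=\kappa/n$, $u=1/(\rho n)$, and
\[
 \Gamma=\min\Big\{1,\ \frac{\rho\kappa}{\log(e+\zeta)},\ \frac1{\sqrt{u\log(e+u)}},\ \rho n^2\Big\},
 \qquad
 \Gamma_0=\min\{1,\rho\kappa,\rho n\}.
\]
Since $\log(e+z)\le2\max\{1,z\}$ for $z\ge0$, we have $\Gamma_0\le2\Gamma$. Our objective is the following statement, which is \eqref{eq:new}.

\begin{theorem}\label{thm:main}
For all $n\ge2$, $\kappa\ge1$ and $p\in(0,1)$,
\[
 \RR(\RCD)\asymp\beta\sigma^2n\,\Gamma .
\]
\end{theorem}

The two inequalities are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Dividing all costs by $\beta$ leaves \eqref{eq:rcd} unchanged and divides the regret by $\beta$. \emph{From now on we therefore take $\beta=1$ and $\alpha=1/\kappa$}, except in the statements of theorems and corollaries.

\section{Upper bounds on the dynamical regret}\label{sec:upper}

For a bounded random sequence $(a_t)$, let $\av(a)=\limsup_{T}\frac1T\sum_{t=0}^{T-1}\E a_t$. This functional is subadditive, and $\av(C)=\limsup_T\E\Reg/T$. If $(V_t)$ is bounded, telescoping gives
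\begin{equation}\label{eq:drift}
 \E[V_{t+1}-V_t]\le\E b_t-\E a_t\ \text{ for all }t
 \quad\Longrightarrow\quad \av(a)\le\av(b).
\end{equation}

The function $\mu\mapsto\sum_i(f_i')^{-1}(\mu)$ is continuous and increasing, vanishes at $0$, and is at least $n$ at $1$. Hence there is a \emph{price} $\lambda\in(0,1]$ with $f_i'(x_i^*)=\lambda$ for all $i$. We write
\[
 g_i=f_i'(x_i),\qquad \bar g=\frac1n\sum_ig_i,\qquad
 D=\norm{g-\bar g\one}^2,\qquad \omega=\max_ig_i-\min_ig_i,\qquad \tilde x=x-x^*.
\]
The first lemma collects standard closed-system estimates; compare \cite{necoara} and \cite[Prop.~1]{cdc21}.

\begin{lemma}\label{lem:closed}
We have $C\le\kappa D/2$, $C\le n\omega$ and $\omega^2\le2D$. An RCD update never increases $f$, and
\begin{equation}\label{eq:closed}
 \E[C-C^+\mid U]\ge\frac{D}{2(n-1)},\qquad
 \E\big[\norm{\tilde x^+}^2\mid U\big]\le\norm{\tilde x}^2-\frac{2C}{n-1}.
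\end{equation}
\end{lemma}

\begin{proof}
Strong convexity and $\one^\top\tilde x=0$ give $C\le\ip{g-\bar g\one}{\tilde x}-\frac\alpha2\norm{\tilde x}^2\le\kappa D/2$. Also $C\le\ip gx-\ip g{x^*}\le n\omega$. The two extreme entries of $g$ contribute at least $\omega^2/2$ to $D$.

By smoothness, updating $\{i,j\}$ decreases $f$ by at least $(g_i-g_j)^2/4$. The mean of $(g_i-g_j)^2$ over the pairs is $2D/(n-1)$, which proves the first part of \eqref{eq:closed}. The same update changes $\norm{\tilde x}^2$ by $-(\tilde x_i-\tilde x_j)(g_i-g_j)+(g_i-g_j)^2/2$, whose mean is $(D-2\ip g{\tilde x})/(n-1)$. Since each $f_i'$ is increasing and $1$-Lipschitz,
\[
 \ip g{\tilde x}-C=\sum_i\int_{x_i^*}^{x_i}\big(g_i-f_i'(z)\big)\,dz
 \ge\frac12\sum_i(g_i-\lambda)^2\ge\frac D2,
\]
which proves the second part.
\end{proof}

\subsection{Effect of a replacement}

We treat the two types of events separately, as in \cite{source}. The next proof starts from the expansion used in \cite[Prop.~2]{source}, but applies it to the benefit instead of the total cost.

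\begin{proposition}\label{prop:repl}
Let $\theta=\frac{n-1}{n}\min\{2\sigma^2,\frac32\sigma\}$. At every $x\in S_n$ we have $B\le(n-1)\sigma^2/2$ and
\begin{equation}\label{eq:Bdrift}
 \E[B-B^+\mid R]\le\min\Big\{\theta,\ \frac{B}{2n}+\frac{9(n-1)}{4n}\sigma^2\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $S=\sum_i(x_i-1)_+=\sum_i(1-x_i)_+$, $V_+=\sum_i(x_i-1)_+^2$ and $V_-=\sum_i(1-x_i)_+^2$. At most $n-1$ entries of $x$ are below $1$. Hence $s:=S/(n-1)\in[0,1]$ and $V_-\ge S^2/(n-1)$, while $V_+\le S^2$. Using $f_i'(z)\le z$ for $z\le1$ and $f_i'(z)\ge\alpha$ for $z\ge1$, we get
\begin{align}
 B&\le S-\tfrac12V_--\alpha S\le(n-1)\big(\sigma s-\tfrac12s^2\big),\label{eq:a}\\
 \ip g{\one-x}+\tfrac1n\norm{x-\one}^2
 &\le S-V_--\alpha S+\tfrac1n(V_-+V_+)\le(n-1)\sigma s.\label{eq:b}
\end{align}
Maximizing \eqref{eq:a} over $s$ gives the first claim.

The newcomer contributes nothing to $B^+$, so
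\[
 B-B^+=f_\ell(1)-f_\ell(x_\ell)+\sum_{i\ne\ell}\Big[f_i\Big(x_i+\frac{x_\ell-x_i}n\Big)-f_i(x_i)\Big].
\]
Apply smoothness and average over $\ell$, using $\sum_{\ell,i}(x_\ell-x_i)^2=2n\norm{x-\one}^2$. By \eqref{eq:b},
\[
 \E[B-B^+\mid R]\le\frac1n\Big(B+\ip g{\one-x}+\frac1n\norm{x-\one}^2\Big)
 \le\frac Bn+\frac{n-1}n\sigma s.
\]
By \eqref{eq:a}, the right-hand side is at most $\frac{n-1}n(2\sigma s-s^2/2)$. The last factor is at most $2\sigma^2$, and also at most $\sigma(2s-s^2/2)\le\frac32\sigma$. If \eqref{eq:a} is applied to only half of $B/n$, we obtain the second bound, because $\frac32\sigma s-s^2/4\le\frac94\sigma^2$.
\end{proof}

\begin{theorem}\label{thm:basic}
Consider a pairwise algorithm whose updates never increase $f$ and satisfy $\E[C-C^+\mid U]\ge C/\tau$. For every assignment rule,
\[
 \E\Reg\le\rho\tau\beta\theta\,(T+1)+\frac\tau p\Big(\E C_0+\frac{n-1}2\beta\sigma^2\Big),
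 \qquad
 \limsup_{T\to\infty}\frac{\E\Reg}T\le5(n-1)\beta\sigma^2 .
\]
For RCD one can take $\tau=\kappa(n-1)$, so that
\begin{equation}\label{eq:basic}
 \RR(\RCD)\le\beta\sigma^2n\min\{5,\,2\rho\kappa\}.
\end{equation}
\end{theorem}

\begin{proof}
The sum $B_t+C_t$ is the benefit of $x^{*,t}$, so it lies in $[0,(n-1)\sigma^2/2]$. At an update, $B^+-B=C-C^+$. By \eqref{eq:Bdrift}, $\E[B_{t+1}-B_t]\ge\frac p\tau\E C_t-q\theta$. Summing over $0\le t\le T$ and using $-B_0\le C_0$ proves the first bound.

Since updates never decrease $B$, the second bound in \eqref{eq:Bdrift} and \eqref{eq:drift} with $V=-B$ give $\av(-B)\le\frac92(n-1)\sigma^2$. Hence $\av(C)\le5(n-1)\sigma^2$. The value of $\tau$ for RCD follows from Lemma~\ref{lem:closed}.
\end{proof}

The asymptotic bounds of \cite{source} have the same form, with $\beta\theta$ replaced by $\frac52\beta-\frac32\alpha$ in general and by $\frac{3n^2-3n+1}{2n^2}(\beta-\alpha)$ for quadratic costs. Both exceed $\beta\theta$ whenever $\kappa>1$. The rest of this section improves the dependence on $\kappa$ when $\kappa>n$.

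\subsection{Bounds independent of the condition number}

We first charge the regret to the movement of the minimizer, as is customary in online optimization \cite{zinkevich}.

\begin{proposition}\label{prop:path}
We have $\RR(\RCD)\le\rho n^3$ and $\RRi(\RCD)\le8\rho n^2$.
\end{proposition}

\begin{proof}
Let $V=\norm{\tilde x}^2\in[0,2n^2]$. A replacement increases $V$ by at most $2n^2$, so \eqref{eq:drift} and \eqref{eq:closed} give $\frac{2p}{n-1}\av(C)\le2qn^2$.

For the second claim, the entries of $\tilde x$ and $\tilde x^+$ lie in $[-n,n]$, so at a replacement
\[
 V^+-V\le2n\big(\norm{x^+-x}_1+\norm{x^{*+}-x^*}_1\big).
\]
By \eqref{eq:repl}, $\norm{x^+-x}_1=2\sum_i(x_i^+-x_i)_+\le2(1+x_\ell)$. The optimal shares of the agents $i\ne\ell$ all move in the same direction as the price. Hence $\norm{x^{*+}-x^*}_1=2|x_\ell^{*+}-x_\ell^*|\le2(x_\ell^{*+}+x_\ell^*)$.

Both $x_\ell$ and $x_\ell^*$ have mean $1$. For an i.i.d.\ rule so does $x_\ell^{*+}$, because the $n$ costs present after the replacement are i.i.d.\ given the events. The mean increase of $V$ at a replacement is thus at most $16n$, and $\frac{2p}{n-1}\av(C)\le16qn$.
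\end{proof}

\subsection{The intermediate regimes}

RCD is slow only when the marginal costs $g_i$ are close to each other. We show that little cost can be dissipated in such states, whatever the assignment rule. To do so we decompose $C$ over price levels. For $\mu\ge0$ let
\[
 y_i(\mu)=\min\{n,(f_i')^{-1}(\mu)\}
\]
be the amount that agent $i$ accepts at price $\mu$, and let $y_i(\mu)=0$ for $\mu<0$. Define the functions
\[
 Y=\sum_iy_i,\qquad P=\sum_i(x_i-y_i)_+,\qquad N=\sum_i(y_i-x_i)_+,\qquad m=\min\{P,N\}.
\]
The function $Y$ is continuous and nondecreasing with $Y(\lambda)=n$, the function $P$ is nonincreasing, and $0\le m\le P\le n$. Since $P-N=n-Y$, we have $m=P-(n-Y)_+$. At a replacement, $\yin$ denotes the function $y_\ell$ of the newcomer.

The sums $P$ and $N$ are discrete Kruzhkov entropies. Part (ii) below is an instance of the $\ell_1$ contraction property of conservative monotone schemes \cite{CT,CM}.

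\begin{lemma}\label{lem:levels}
\begin{enumerate}
\item[(i)] $C=\int_\R m(\mu)\,d\mu$. The function $m$ vanishes outside the interval $[\min_ig_i,\max_ig_i]$, which contains $\lambda$.
\item[(ii)] At an RCD update, $P-P^+=m-m^+\ge0$ pointwise.
\item[(iii)] At a replacement, $P^+\le P+1+x_\ell$ and $m^+\le m+1+x_\ell+\yin$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Fubini's theorem, $f_i(x_i)=\int_0^\infty(x_i-y_i(\mu))_+\,d\mu$, so $f(x)=\int_0^\infty P$. At $x^*=y(\lambda)$ the function $P$ equals $(n-Y)_+$. Subtracting gives the formula, since $m=0$ on $(-\infty,0]$. As $x_i=y_i(g_i)$, we have $N(\mu)=0$ for $\mu\le\min_ig_i$ and $P(\mu)=0$ for $\mu\ge\max_ig_i$. The interval contains $\lambda$ because $x$ and $x^*$ have the same sum.

(ii) An update does not change $Y$, which gives the equality. Suppose $g_i\ge g_j$, and let $\phi=(g_i-g_j)/2$ and $\mu_0=(g_i+g_j)/2$. By smoothness, $f_i'(x_i-\phi)\ge\mu_0\ge f_j'(x_j+\phi)$. If $\mu\ge\mu_0$, the term of $j$ in $P(\mu)$ stays zero and that of $i$ does not increase. If $\mu\le\mu_0$, the term of $i$ decreases by $\phi$ and that of $j$ increases by at most $\phi$.

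(iii) Each remaining agent $i$ gains at most $x_\ell/n$ and loses at most $x_i/n$. The newcomer contributes at most $1$ to $P^+$ and at most $\yin$ to $N^+$. Hence $P^+\le P+1+x_\ell$ and $N^+\le N+1+\yin$.
\end{proof}

The price $\lambda_t$ can move quickly, so we bound it from above by a process that moves slowly. Fix $r>0$ and let
\[
 H=2e^r-1,\qquad \Lambda_t=\max\{\mu\le1:Y_t(\mu)\le Hn\}\in[\lambda_t,1].
\]
Set $\nu_0=\lambda_0$, and let $\nu_{t+1}$ be the point of $[\lambda_{t+1},\Lambda_{t+1}]$ nearest to $\nu_t$. This is the play operator of hysteresis theory \cite{KP}. The process $\nu$ moves only at replacements. Let $I=\int_0^{\nu^+}\yin(\mu)\,d\mu$ if the next event is a replacement, and $I=0$ otherwise. The next lemma expresses that random departures need about $rn$ replacements to bring $Y(\mu)$ from $Hn$ down to $n$.

\begin{lemma}\label{lem:play}
For every assignment rule, $\av(|\nu^+-\nu|)\le\dfrac{2q}{rn}$ and $\av(I)\le2qe^r$.
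\end{lemma}

\begin{proof}
Let $v=\min\{\log(1+Y/n),\log(1+H)\}$. At a replacement, define $v^-$ and $v^+$ in the same way from $Y-y_\ell$ and from $Y^+=Y-y_\ell+\yin$. Then $v^-\le\min\{v,v^+\}$. Since $y_\ell\le n$, at every $\mu>0$ we have
\[
 v-v^-\le\log\frac{n+Y}{n+Y-y_\ell}\le\frac{y_\ell}{n+Y-y_\ell}\le\frac{y_\ell}{Y}.
\]
Therefore $L:=\int_0^1(v-v^-)$ satisfies $\E[L\mid R]\le1/n$.

Consider the bounded quantity $\Theta=\int_\nu^1(\log(1+H)-v)$. Changing $v$ into $v^+$ with $\nu$ fixed increases it by at most $L$. Next change $\nu$ into $\nu^+$. If $\nu^+<\nu$, then $\nu^+=\Lambda^+$ and the new integrand vanishes on $(\nu^+,\nu]$. If $\nu^+>\nu$, then $\nu^+=\lambda^+$. In that case $Y^+\le n$ on $[\nu,\nu^+]$, where the new integrand is at least $\log(1+H)-\log2=r$. Thus
\[
 \Theta^+-\Theta\le L-r(\nu^+-\nu)_+ ,
\]
and \eqref{eq:drift} gives $\av((\nu^+-\nu)_+)\le q/(rn)$. The first claim follows because $|z|=2z_+-z$ and the increments of $\nu$ telescope.

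On $[0,\nu^+]$ we have $Y^+\le Hn$, so $v^+-v^-\ge\yin/(n+Y^+)\ge\yin/(2e^rn)$. Hence
\[
 \int_0^1v^+-\int_0^1v\ge\frac{I}{2e^rn}-L,
\]
and the second claim is \eqref{eq:drift} with $V=-\int_0^1v$.
\end{proof}

\begin{proposition}\label{prop:slow}
For RCD, every assignment rule and every $\delta\in(0,1)$,
\[
 \av(D)\le3\rho n,\qquad \av\big(D\,\ind{\omega\le\delta}\big)\le\frac{30\rho n}{\log(1/\delta)}.
\]
\end{proposition}

\begin{proof}
Applying \eqref{eq:drift} to $V=-B$, with \eqref{eq:closed} and \eqref{eq:Bdrift}, gives $\frac{p}{2(n-1)}\av(D)\le q\theta\le\frac32q$. This is the first claim.

For the second, take $r=\frac13\log(1/\delta)$ in the definition of $\nu$, let $\eta=e^{-r}\ge\delta$, and set
\[
 \Psi=\int_{\nu-\eta}^{\nu+\eta}P(\mu)\,d\mu+\sup_{\xi\le\nu-\eta}\int_{\xi-\delta}^{\xi}m(\mu)\,d\mu\ \in[0,3n].
\]

\emph{Updates.} By Lemma~\ref{lem:levels}(ii), neither term increases. Suppose $\omega\le\delta$. Then $m$ and $m^+\le m$ vanish outside an interval of length at most $\delta$ that contains $\lambda\le\nu$. In particular they vanish above $\nu+\eta$. Moreover, the supremum equals $\int_{-\infty}^{\nu-\eta}m$ before the update and $\int_{-\infty}^{\nu-\eta}m^+$ after it. Since $P-P^+=m-m^+$, we obtain $\Psi-\Psi^+=\int_\R(m-m^+)=C-C^+$. By \eqref{eq:closed}, in every state
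\begin{equation}\label{eq:PsiU}
 \E[\Psi^+-\Psi\mid U]\le-\frac{D\,\ind{\omega\le\delta}}{2(n-1)}.
\end{equation}

\emph{Replacements.} For fixed $P$ and $m$, both terms of $\Psi$ are $n$-Lipschitz in $\nu$. The first is nonincreasing and the second nondecreasing, so changing $\nu$ into $\nu^+$ adds at most $n|\nu^+-\nu|$. We then change $P,m$ into $P^+,m^+$ using Lemma~\ref{lem:levels}(iii). The function $\yin$ is nondecreasing and vanishes on $(-\infty,0]$, so $\yin(\mu)\le I/\eta$ for $\mu\le\nu^+-\eta$. Therefore
\begin{equation}\label{eq:PsiR}
 \Psi^+-\Psi\le n|\nu^+-\nu|+(2\eta+\delta)(1+x_\ell)+\frac\delta\eta I .
\end{equation}

Combining \eqref{eq:drift}, \eqref{eq:PsiU}, \eqref{eq:PsiR} and Lemma~\ref{lem:play} yields
\[
 \frac{p}{2(n-1)}\av\big(D\,\ind{\omega\le\delta}\big)
 \le q\Big(\frac2r+6\eta+\frac{2\delta e^r}{\eta}\Big)
 =q\Big(\frac2r+8e^{-r}\Big)\le\frac{5q}r,
\]
where the last step uses $re^{-r}\le1/e$.
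\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $\kappa<2$, then $\min\{1,\rho\kappa\}=\Gamma_0\le2\Gamma$ and \eqref{eq:basic} suffices. Let $\kappa\ge2$, so that $\sigma\ge1/2$. We must bound $\av(C)/n$ by a constant multiple of each term of $\Gamma$. The first and last terms come from \eqref{eq:basic} and Proposition~\ref{prop:path}. The bound \eqref{eq:basic} also covers the second term if $\zeta<1$, and the third if $u<1$.

By Lemma~\ref{lem:closed}, $C\le n\omega^2/\delta\le2nD/\delta$ when $\omega>\delta$, and $C\le\min\{\kappa D/2,\,n\sqrt{2D}\}$ always. Proposition~\ref{prop:slow} and Jensen's inequality thus give, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:master}
 \frac{\av(C)}n\le\frac{6\rho n}{\delta}
 +\min\Bigg\{\frac{15\rho\kappa}{\log(1/\delta)},\ \sqrt{\frac{60\rho n}{\log(1/\delta)}}\Bigg\}.
\end{equation}
If $\zeta\ge1$, take $\delta=(e+\zeta)^{-1/2}$. Then $\rho n/\delta=\rho\kappa\sqrt{e+\zeta}/\zeta\lesssim\rho\kappa/\log(e+\zeta)$, and \eqref{eq:master} gives the second term of $\Gamma$. If $u\ge1$, take $\delta=(e+u)^{-1/4}$. Then $\rho n/\delta=(e+u)^{1/4}/u\lesssim(u\log(e+u))^{-1/2}$, and \eqref{eq:master} gives the third.
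\end{proof}

\section{Lower bounds on the dynamical regret}\label{sec:lower}

Both constructions of this section start from $x^0=\one$.

\subsection{The case of quadratic functions}

As in the bounds for consensus of \cite{limits}, the first obstruction comes from agents that have had few interactions. Here the limitation concerns the resource and not the information: a newcomer collects on average at most one unit per interaction.

\begin{theorem}\label{thm:any}
There is an i.i.d.\ rule with quadratic costs under which every pairwise algorithm, started at $\one$, satisfies
\[
 \liminf_{t\to\infty}\E C_t\gtrsim\beta\sigma^2n\,\Gamma_0 .
\]
\end{theorem}

\begin{proof}
Let $\kappa_0=\min\{\kappa,n\}$. With probability $\pi=1/(2\kappa_0)$ an agent is \emph{cheap} and has cost $z^2/(2\kappa_0)$. Otherwise its cost is $z^2/2$. By strong convexity, $C\ge\norm{x-x^*}^2/(2\kappa_0)$.

Fix a label $a$ and a time $t$. Let $\mathcal G$ record the type ($U$ or $R$) of each event up to time $t$, whether each of them involves $a$, and whether the holder of $a$ at time $t$ is cheap. Let $J$ be the number of updates in which that agent has taken part by time $t$. It is determined by $\mathcal G$.

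Given $\mathcal G$, each partner of $a$, and each leaving agent other than $a$, is uniform among the other $n-1$ labels and independent of the past. Let $h=\E[x_a\mid\mathcal G]-1$, which is $0$ when the agent enters the system. A uniformly chosen other agent has conditional mean state $1-h/(n-1)$. By \eqref{eq:repl}, the replacement of another agent multiplies $h$ by $1-\frac1{n-1}\in[0,1]$. At an update of $\{a,j\}$ we have $x_a^+\le x_a+x_j$, so $h^+\le(1-\frac1{n-1})h+1$. It follows that
\begin{equation}\label{eq:J}
 \E[x_a^t\mid\mathcal G]\le1+J .
\end{equation}

If $a$ is cheap, then $x_a^{*,t}=n\kappa_0/(n+(\kappa_0-1)M)$, where the number $M$ of cheap agents has conditional mean $1+(n-1)\pi$. Jensen's inequality gives
\[
 \E[x_a^{*,t}\mid\mathcal G]-1\ge
 \frac{(\kappa_0-1)(n-1)(1-\pi)}{n+(\kappa_0-1)(1+(n-1)\pi)}\ge\frac{\kappa_0-1}7,
\]
because $\pi\le\frac12$ and the denominator is at most $\frac72(n-1)$.

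Let $j_0=\lfloor(\kappa_0-1)/14\rfloor+1\ge\kappa_0/15$. If $a$ is cheap and $J<j_0$, then \eqref{eq:J} gives $\E[x_a^{*,t}-x_a^t\mid\mathcal G]\ge(\kappa_0-1)/14$. These two conditions are independent. Applying Jensen's inequality again and summing over $a$, we get
\[
 \E C_t\ge\frac{n\pi}{2\kappa_0}\Big(\frac{\kappa_0-1}{14}\Big)^2\Prob(J<j_0)
 =\frac n{784}\Big(1-\frac1{\kappa_0}\Big)^2\Prob(J<j_0).
\]
Each event replaces $a$ with probability $q/n$ and updates it with probability $2p/n$. Reading the events backwards from time $t$ shows that
\[
 \lim_{t\to\infty}\Prob(J<j_0)=1-\Big(1+\frac\rho2\Big)^{-j_0}
 \ge\frac{\rho\kappa_0}{30+\rho\kappa_0}\ge\frac{\Gamma_0}{31}.
\]
Finally, $1-1/\kappa_0\ge\sigma/2$.
\end{proof}

\subsection{The case of piecewise quadratic functions}

To match $\Gamma$ we use newcomers that each undercut the previous one by a small margin. Each of them should receive most of the budget, but RCD transfers it at a speed proportional to the margin.

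\begin{proposition}\label{prop:stairs}
Let $n\ge64$, and let $K\ge2$ be an even integer with $K\le\kappa/(16n)$ and $K\le1/(512qn)$. There is a deterministic periodic sequence of costs for the newcomers under which RCD satisfies
\[
 \liminf_{T\to\infty}\frac{\E\Reg}T\gtrsim\min\Big\{qn^3,\ \frac nK,\ \frac{qn^2K}{\log K}\Big\}.
\]
\end{proposition}

\begin{proof}
\emph{Construction.} Set
\[
 \varepsilon=\frac1{16K},\qquad W=\frac{Kn^2}2,\qquad w=\lceil16qW\rceil,\qquad
 c_k=2\varepsilon(K+1-k)\quad(1\le k\le K).
\]
The hypotheses give $\alpha n\le\varepsilon$ and $w\le n/64+1\le n/32$. Also $c_k+2\varepsilon\le1/4$. Define costs $\varphi_k$ by
\[
 \varphi_k(0)=0,\qquad\varphi_k'(z)=\min\{z,\ c_k+\alpha(z-c_k)\}.
\]
They satisfy Assumption~\ref{ass:cost}. An agent with cost $\varphi_k$ is called \emph{special}. It has $y(\mu)=\mu$ for $0\le\mu\le c_k$ and $y(\mu)=n$ for $\mu\ge c_k+\varepsilon$. All other agents, including the initial ones, are \emph{ordinary} and have cost $z^2/2$.

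The arrivals are arranged in identical cycles. A cycle consists of $K$ groups of $w$ arrivals, followed by $\lceil n\log(32K)\rceil$ ordinary arrivals. In group $k$ the first newcomer has cost $\varphi_k$ and the others are ordinary. Within a given cycle, let $t_k$ be the first time at which the $k$th special agent is present, and $t_{K+1}$ the corresponding time for the first newcomer after group $K$. \emph{Stage} $k$ is the time interval $[t_k,t_{k+1})$.

\emph{A good event.} Fix a cycle and an odd $k$. Let $b$ and $a$ be the labels of the special agents of stages $k$ and $k+1$. Let $G$ be the event that
\begin{enumerate}
\item[(a)] no special agent of an earlier cycle is present at time $t_1$;
\item[(b)] each of the two special agents is present throughout its own stage;
\item[(c)] both stages last at least $W$ steps.
\end{enumerate}
An agent survives the final arrivals of a cycle with probability at most $1/(32K)$. So (a) fails with probability at most $K\sum_{j\ge1}(32K)^{-j}\le1/16$. Condition (b) fails with probability at most $2w/n\le1/16$. A stage shorter than $W$ requires $w$ replacements among the $W$ events following its start. By Markov's inequality, (c) fails with probability at most $2qW/w\le1/8$. Hence $\Prob(G)\ge3/4$.

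Assume that $G$ holds, and let $s\in[t_k,t_k+W)$ and $t\in[t_{k+1},t_{k+1}+W)$. At time $s$ and for $\mu\in[c_k+\varepsilon,c_k+2\varepsilon]$, we have $y_b(\mu)=n$ and $y_j(\mu)=\mu$ for $j\ne b$. Thus $m(\mu)=P(\mu)\ge n-x_b^s-n/4$. The same argument applies to $a$ at time $t$, with $c_{k+1}$ in place of $c_k$. By Lemma~\ref{lem:levels}(i),
\begin{equation}\label{eq:two}
 C_s+C_t\ge\varepsilon\Big(\frac{3n}2-x_b^s-x_a^t\Big).
\end{equation}

\emph{The transfer is slow.} Let $Z$ be the sum of $1+x_\ell$ over the $2w$ replacements that bring in groups $k$ and $k+1$, plus $\frac32\varepsilon$ times the number of updates involving label $a$ among the $W$ events following $t_{k+1}$. We claim that on $G$,
\begin{equation}\label{eq:transfer}
 x_b^s+x_a^t\le n+Z .
\end{equation}
Fix $\mu=c_k+\varepsilon=c_{k+1}+3\varepsilon$. At time $s$ we have $P(\mu)\le n-x_b^s$, because $y_b(\mu)=n$. Define
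\[
 Q=P(\mu)\ \text{ during stage }k,\qquad
 Q=P(\mu)+\max\{x_a,1\}\ \text{ during stage }k+1.
\]
During stage $k+1$, agent $a$ contributes nothing to $P(\mu)$. As in Lemma~\ref{lem:levels}(iii), every replacement, including the arrival of $a$, increases $Q$ by at most $1+x_\ell$. Indeed, the term of each remaining agent grows by at most $x_\ell/n$, and that of the newcomer is at most $1$.

By Lemma~\ref{lem:levels}(ii), an update can increase $Q$ only if it occurs in stage $k+1$ and involves $a$ and an agent $j$ with $g_j>g_a$. In that case let $\psi=(g_j-\mu)_+/2$. Since $g_a\le\mu$, agent $j$ gives up at least $\psi$. By smoothness, $(x_j-y_j(\mu))_+\ge2\psi$. So $P(\mu)$ decreases by at least $\psi$. On the other hand,
\[
 x_a^+\le x_a+\tfrac12(\mu-g_a)+\psi .
\]
If $x_a\ge c_{k+1}$, then $\mu-g_a\le3\varepsilon$. Otherwise $x_a+\frac12(\mu-g_a)\le1$. In both cases $\max\{x_a,1\}$ increases by at most $\frac32\varepsilon+\psi$, so $Q$ increases by at most $\frac32\varepsilon$. Hence $x_a^t\le Q_t\le Q_s+Z$, which proves \eqref{eq:transfer}.

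\emph{Regret of a cycle.} Without conditioning on $G$, the variable $x_\ell$ has mean $1$ at every replacement, and each event after $t_{k+1}$ updates label $a$ with probability $2p/n$. Therefore
\[
 \E Z\le4w+\frac{3\varepsilon W}n\le\frac n8+\frac{3n}{32}=\frac{7n}{32}.
\]
Insert \eqref{eq:transfer} into \eqref{eq:two} and sum over $s=t_k+i$, $t=t_{k+1}+i$ for $0\le i<W$. The regret of the two stages is at least $W\varepsilon(\frac n2\ind{G}-Z)$. This also holds outside $G$, since $C$ and $Z$ are nonnegative. Its expectation is at least $\frac{n^2}{32}(\frac{3n}8-\frac{7n}{32})\ge n^3/256$. Summing over odd $k$, every cycle has expected regret at least $Kn^3/512$.

A cycle contains
\[
 M=Kw+\lceil n\log(32K)\rceil\le K+8qK^2n^2+7n\log K
\]
arrivals. Let $T'$ be the time at which the first $\lfloor qT/M\rfloor$ cycles are complete. It is a sum of independent geometric variables, with mean at most $T$ and variance $O(T)$ for fixed parameters. Hence $\E(T'-T)_+=O(\sqrt T)$. Since $C_t\le n^2/2$, we conclude that
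\[
 \liminf_{T\to\infty}\frac{\E\Reg}T\ge\frac{qKn^3}{512\,(K+8qK^2n^2+7n\log K)},
\]
which gives the result.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We always have $\Gamma\le\min\{1,\rho\kappa,\rho n^2\}$. If $n<64$, $\zeta<2^{20}$ or $u<2^{20}$, one of these three terms is $\lesssim\rho n$. Then $\Gamma\lesssim\Gamma_0$ and Theorem~\ref{thm:any} suffices.

Otherwise $\rho\le1$, so $\rho/2\le q\le\rho$. Let $K$ be the largest even integer not exceeding
\[
 K^*=\tfrac1{512}\min\{\zeta,\sqrt{u\log u}\}\ge2 .
\]
Then $K\ge K^*/2$, and Proposition~\ref{prop:stairs} applies because $K\le\zeta/512$ and $K\le u/512\le1/(512qn)$. Its three terms satisfy
\[
 qn^3\gtrsim n\cdot\rho n^2,\qquad
 \frac nK\ge\frac n{\sqrt{u\log u}},\qquad
 \frac{qn^2K}{\log K}\gtrsim\frac nu\min\Big\{\frac\zeta{\log\zeta},\frac{\sqrt{u\log u}}{\log u}\Big\}.
\]
Since $\zeta/u=\rho\kappa$, each of them is $\gtrsim n\Gamma$.
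\end{proof}

Theorem~\ref{thm:main} shows that \eqref{eq:old} has the right order exactly when $\kappa-1\gtrsim1$, $\kappa\lesssim n$ and $\rho\kappa\lesssim1$. Theorem~\ref{thm:any} also shows that linear growth of the regret, considered likely in \cite{source}, is unavoidable for pairwise algorithms whenever $\kappa>1$.

\subsection{Comparison with other algorithms}

Let EPM (exact pairwise minimization) be the pairwise algorithm that minimizes $f_i(x_i^+)+f_j(x_j^+)$ at each update.

\begin{cor}\label{cor:minimax}
With infima taken over all pairwise algorithms,
\[
 \inf_{\mathcal A}\RR(\mathcal A)\asymp\inf_{\mathcal A}\RRi(\mathcal A)
 \asymp\RR(\mathrm{EPM})\asymp\RRi(\RCD)\asymp\beta\sigma^2n\,\Gamma_0 .
\]
\end{cor}

\begin{proof}
All lower bounds follow from Theorem~\ref{thm:any}. The upper bound on $\RRi(\RCD)$ follows from \eqref{eq:basic} if $\kappa\le n$. If $\kappa>n$, then $\sigma\ge1/2$ and it follows from \eqref{eq:basic} and Proposition~\ref{prop:path}.

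It remains to show that Theorem~\ref{thm:basic} applies to EPM with $\tau=(n-1)\min\{\kappa,n/2\}$. The value $\kappa(n-1)$ is valid because, from any state, EPM decreases $f$ at least as much as RCD. For the other value we use the classical conformal decomposition of $d=x^*-x$ into pairwise transfers; see \cite{NP} for its use in coordinate descent. For $d_i>0>d_j$, let $d_{ij}=d_i|d_j|/\sum_k(d_k)_+$. Then $\sum_jd_{ij}=d_i$ and $\sum_id_{ij}=|d_j|$. A convex function on an interval $[0,z]$ that vanishes at $0$ is superadditive, so
\[
 \sum_{d_i>0>d_j}\big[f_i(x_i+d_{ij})-f_i(x_i)+f_j(x_j-d_{ij})-f_j(x_j)\big]\le f(x^*)-f(x)=-C .
\]
Each of these transfers is feasible. The decreases achieved by EPM on the $n(n-1)/2$ pairs therefore sum to at least $C$, as required.
\end{proof}

RCD is thus minimax optimal up to a constant for i.i.d.\ costs, and also for arbitrary costs when $\kappa\lesssim n$. It is not optimal in general. For instance, if $\kappa\ge n^3$ and $\rho\le n^{-4}$, then $\Gamma\asymp\rho n^2$ and $\Gamma_0=\rho n$, so its worst-case regret exceeds that of EPM by a factor of order $n$.

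\section{Conclusion}

We determined, up to absolute constants, the worst-case asymptotic dynamical regret of RCD in the open resource allocation model of \cite{source}, as well as the best regret achievable by pairwise algorithms under the same replacement rule. The two differ because a sequence of slightly cheaper newcomers can force RCD to move most of the budget repeatedly and slowly. The time that random departures need to remove those newcomers accounts for the logarithmic factors.

We did not optimize the constants. The proofs use scalar states, a complete interaction graph and a fixed system size. Lemmas~\ref{lem:levels} and~\ref{lem:play} do not depend on how the pairs are selected, so they may be useful for other interaction graphs.

\begin{thebibliography}{99}

\bibitem{necoara}
I.~Necoara, ``Random coordinate descent algorithms for multi-agent convex optimization over networks,'' \emph{IEEE Trans. Automat. Control}, vol.~58, no.~8, pp.~2001--2012, 2013.

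\bibitem{source}
R.~Vizuete, C.~Monnoyer de Galland, J.~M. Hendrickx, P.~Frasca, and E.~Panteley, ``Resource allocation in open multi-agent systems: an online optimization analysis,'' in \emph{Proc. 61st IEEE Conf. Decision and Control}, 2022. arXiv:2207.09316.

\bibitem{cdc21}
C.~Monnoyer de Galland, R.~Vizuete, J.~M. Hendrickx, P.~Frasca, and E.~Panteley, ``Random coordinate descent algorithm for open multi-agent systems with complete topology and homogeneous agents,'' in \emph{Proc. 60th IEEE Conf. Decision and Control}, 2021. arXiv:2109.14510.

\bibitem{tac24}
C.~Monnoyer de Galland, R.~Vizuete, J.~M. Hendrickx, E.~Panteley, and P.~Frasca, ``Random coordinate descent for resource allocation in open multiagent systems,'' \emph{IEEE Trans. Automat. Control}, vol.~69, no.~11, pp.~7600--7613, 2024.

\bibitem{rabbat}
J.~M. Hendrickx and M.~G. Rabbat, ``Stability of decentralized gradient descent in open multi-agent systems,'' in \emph{Proc. 59th IEEE Conf. Decision and Control}, 2020, pp.~4885--4890.

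\bibitem{deplano}
D.~Deplano, N.~Bastianello, M.~Franceschelli, and K.~H. Johansson, ``Optimization and learning in open multi-agent systems,'' arXiv:2501.16847, 2025.

\bibitem{doan}
T.~T. Doan, ``Distributed time-varying resource allocation in open networks,'' arXiv:2611.31560, 2026.

\bibitem{limits}
C.~Monnoyer de Galland and J.~M. Hendrickx, ``Fundamental performance limitations for average consensus in open multi-agent systems,'' arXiv:2004.06533, 2020.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. 20th Int. Conf. Machine Learning}, 2003, pp.~928--936.

\bibitem{CT}
M.~G. Crandall and L.~Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol.~78, pp.~385--390, 1980.

\bibitem{CM}
M.~G. Crandall and A.~Majda, ``Monotone difference approximations for scalar conservation laws,'' \emph{Math. Comp.}, vol.~34, pp.~1--21, 1980.

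\bibitem{KP}
M.~A. Krasnosel'skii and A.~V. Pokrovskii, \emph{Systems with Hysteresis}. Springer, 1989.

\bibitem{NP}
I.~Necoara and A.~Patrascu, ``A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints,'' arXiv:1302.3074, 2013.

\end{thebibliography}

\end{document}
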